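# Taylor Expansion Policy Optimization Without a Convergence Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Valko and Munos (2020) expand the Q-function of a target policy $\pi$ around a behavior policy $\mu$. Their series converges at rate $s=\gamma\|\pi-\mu\|_1/(1-\gamma)$, provided that $s<1$. We show that the same terms, multiplied by explicit scalar weights, converge for every pair of policies, at a rate $\kappa<\min\{s,1\}$. The error at order $K$ is at most an absolute constant times
$$\frac{R_{\max}}{1-\gamma}\sqrt{1+K\kappa(1-\kappa)}\;\kappa^{K+1}.$$
We prove a matching lower bound for every procedure that uses these terms, uniformly in the order, the discount factor and the distance between the policies. We also obtain an optimal policy improvement bound for trust regions of any size, and the exact exponential rate for every compact statewise trust region.

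## 1 Introduction

Trust-region methods replace the return of a new policy by a surrogate that can be estimated under an old one (Kakade and Langford, 2002; Schulman et al., 2015). Tang et al. (2020) identified this surrogate as the first term of a Taylor series and used further terms to build better objectives. Their expansion theorem and their improvement bound both require
$$\|\pi-\mu\|_1<(1-\gamma)/\gamma .$$
The same condition appears in the analysis of off-policy $Q(\lambda)$ at $\lambda=1$ (Harutyunyan et al., 2016). For long horizons it allows very little change in the policy.

A small example shows why the condition is there. Take two states $\pm1$, with reward equal to the state. Let $\mu$ always stay and let $\pi$ switch with probability $\epsilon/2$. The value of $\mu+z(\pi-\mu)$ is a multiple of $1/(1+sz)$, where $s=\gamma\epsilon/(1-\gamma)$. Its Taylor series diverges at $z=1$ once $s\ge1$. However, the pole responsible lies away from the segment $[0,1]$, so a change of variable can restore convergence. We show that one change of variable works for all MDPs at once, and we determine how much any method can extract from the first terms of the series.

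Section 2 states the reweighted expansion and its optimality. Section 3 applies it to policy optimization, and Section 4 to off-policy evaluation. Section 5 discusses earlier work. The proofs are in the appendices.

## 2 Reweighted Taylor expansion for reinforcement learning

We work with finite MDPs with transition kernel $p$, discount factor $\gamma\in(0,1)$ and reward vector $R$ satisfying $\|R\|_\infty\le R_{\max}$. Write $P^\pi(x,a,y,b)=p(y|x,a)\pi(b|y)$, so that $Q^\pi=(I-\gamma P^\pi)^{-1}R$. The objective is $J(\pi)=\mathbb E_{x\sim d_0,\,a\sim\pi(\cdot|x)}[Q^\pi(x,a)]$ for an initial distribution $d_0$.

For $\epsilon\in(0,2]$, an *$\epsilon$-instance* is an MDP together with two policies such that
$$\|\pi-\mu\|_1\triangleq\max_x\sum_a|\pi(a|x)-\mu(a|x)|\le\epsilon .$$
Every pair of policies qualifies when $\epsilon=2$. Throughout, $s\triangleq\gamma\epsilon/(1-\gamma)$. We write $A\asymp B$ when $A/B$ lies between two positive absolute constants. Since $\pi$ is a policy, we write $\varpi=3.14159\ldots$.

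### 2.1 Reweighted expansion of Q-functions

The terms of the expansion are
$$U_k\triangleq\big(\gamma(I-\gamma P^\mu)^{-1}(P^\pi-P^\mu)\big)^kQ^\mu,\qquad k\ge0 .$$
Theorem 1 of Tang et al. (2020) gives $Q^\pi=\sum_kU_k$ for $s<1$. Its remainder after order $K$ is at most $s^{K+1}R_{\max}/(1-\gamma)$.

For complex $z$, put $\mu_z=\mu+z(\pi-\mu)$ and $Q_z=(I-\gamma P^{\mu_z})^{-1}R$. Then $Q_1=Q^\pi$, and $Q_z=\sum_kU_kz^k$ near zero. We will see that $Q_z$ is always holomorphic in the ellipse
$$\Omega\triangleq\{z\in\mathbb C:\ |z|+|1-z|<1+2/s\},$$
whose foci $0$ and $1$ correspond to the two policies. Let $\varphi$ be the conformal map of $\Omega$ onto the unit disc with $\varphi(0)=0$ and $\varphi'(0)>0$. Define
$$\kappa\triangleq\varphi(1),\qquad w_{K,k}\triangleq\sum_{j=k}^K\big(1-\kappa^{2(K+1-j)}\big)\,\kappa^j\,[u^j]\big(\varphi^{-1}(u)\big)^k, \tag{1}$$
where $[u^j]$ extracts the coefficient of $u^j$. The weights are real, and they depend on the problem only through $s$. An explicit series for $\varphi$ is given in Eq. 5. Finally, set
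$$B_K\triangleq\frac{R_{\max}}{1-\gamma}\sqrt{1+K\kappa(1-\kappa)}\;\kappa^{K+1}.$$

**Theorem 1** (proved in Appendix C). *There are absolute constants $c_0,C_0>0$ such that the following hold for all $\gamma\in(0,1)$, $\epsilon\in(0,2]$ and $K\ge0$.*

*(a) Every $\epsilon$-instance satisfies*
$$\Big\|Q^\pi-\sum_{k=0}^Kw_{K,k}U_k\Big\|_\infty\le C_0B_K .$$

*(b) There are two $\epsilon$-instances with the same states, the same three actions, the same full-support policies $\pi,\mu$ and the same vectors $U_0,\dots,U_K$, whose vectors $Q^\pi$ are at sup-norm distance at least $2c_0B_K$.*

By (b), any function of $(\pi,\mu,U_0,\dots,U_K)$, linear or not, has worst-case error at least $c_0B_K$. The minimax error is therefore of order $B_K$.

**The rate.** Define $\sigma>0$ by $\cosh\sigma=1+2/s$. Appendix B shows that
$$\frac{1-\kappa}{1+\kappa}=\prod_{k\ge1}\tanh^4\big((k-\tfrac12)\sigma\big),\qquad \kappa<\min\{s,1\},\qquad 1-\kappa\asymp e^{-\varpi^2\sqrt s/4}. \tag{2}$$
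Reweighting thus gains an exponential factor in $K$ inside the old radius, and it converges everywhere outside it.

| Unweighted rate $s$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| Optimal rate $\kappa$ | 0.388 | 0.613 | 0.828 | 0.954 |

**Idea of the proof.** Couple the two policies so that they act differently with probability at most $\epsilon/2$ per step. Each such step contributes a factor $z$ or $1-z$ to $Q_z$. Hence $Q_z$ is a geometric mixture of Bernstein polynomials with bounded coefficients, and $\Omega$ is the region where all these mixtures converge. Conversely, MDPs on a grid approximate every such mixture. This reduces the theorem to a question about one explicit class of functions.

### 2.2 Expansion of the reinforcement learning objective

Let $J_z=\sum_{x,a}d_0(x)\mu_z(a|x)Q_z(x,a)$. Near zero,
$$J_z=J(\mu)+\sum_{k\ge1}L_k(\pi,\mu)z^k .$$
The coefficients $L_k$ are the surrogate terms of Tang et al. (2020). Each is an expectation under $\mu$ that involves $k$ importance ratios, and $L_1$ is the TRPO surrogate. We apply the weights of Eq. 1 to these terms as well.

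## 3 Reweighted Taylor expansion for policy optimization

### 3.1 Trust regions of arbitrary size

**Monotonic improvement.** Theorem 2 of Tang et al. (2020) bounds $J(\pi)-J(\mu)$ from below by $\sum_{k=1}^KL_k$ minus the gap $\frac{R_{\max}}{\gamma(1-\gamma)}\frac{s^{K+1}}{1-s}$. That gap blows up as $s\uparrow1$. The reweighted bound has no such threshold.

**Theorem 2** (proved in Appendix D). *For all $\epsilon\in(0,2]$ and $K\ge1$, every $\epsilon$-instance satisfies*
$$J(\pi)\ \ge\ J(\mu)+\sum_{k=1}^Kw_{K,k}L_k(\pi,\mu)-G_K,$$
*where*
$$G_K\triangleq\frac1\gamma\min\Big\{(C_0+1)B_K,\ \ \frac{3(2K+5)}{(1-\kappa)^2}\,\frac{R_{\max}}{1-\gamma}\,\kappa^{K+1}\Big\}.$$
*Conversely, for some $\epsilon$-instance and some $d_0$, we have $L_1=\dots=L_K=0$ and $J(\pi)\le J(\mu)-c_0B_K/\gamma$.*

The first entry of the minimum has the optimal order, and the second has explicit constants. A policy whose reweighted surrogate exceeds either gap is better than $\mu$. The proof bounds the error on both sides, and $G_K\to0$. So every policy that strictly improves on $\mu$ is certified at some finite order, however far it is from $\mu$.

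**The number of orders required.** Theorem 1 also determines the cost of a large step.

**Corollary 1** (proved in Appendix D). *There is an absolute constant $\delta_0>0$ with the following property. For $s\ge1$ and $0<\delta\le\delta_0$, the least number of terms $U_0,U_1,\dots$ from which $Q^\pi$ can be recovered within $\delta R_{\max}/(1-\gamma)$ on all $\epsilon$-instances is*
$$\asymp\ e^{\varpi^2\sqrt s/4}\,\log(1/\delta).$$

At a fixed accuracy, order $K$ therefore reaches $s=(16/\varpi^4+o(1))\log^2K$ as $K\to\infty$, and no procedure based on these terms reaches further.

### 3.2 Trust regions of arbitrary shape

In practice the $\ell_1$ constraint is often replaced by a KL constraint or by bounds on the ratios $\pi/\mu$. The method gives the exact exponential rate for the statewise versions of all of these.

Fix a finite action set. Let $\mathcal C$ be a compact set of pairs $(q,q')$ of action distributions, containing a pair with $q\ne q'$. A *$\mathcal C$-instance* is one with $(\mu(\cdot|x),\pi(\cdot|x))\in\mathcal C$ at every state. Put
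$$N(z)\triangleq\max_{(q,q')\in\mathcal C}\sum_a|q_a+z(q'_a-q_a)|,\qquad \Omega_{\mathcal C}\triangleq\{z:\gamma N(z)<1\}.$$
This domain is bounded, convex and symmetric about the real axis, and it contains $[0,1]$. Define $\kappa_{\mathcal C}$ and $w^{\mathcal C}_{K,k}$ by Eq. 1, with $\Omega_{\mathcal C}$ in place of $\Omega$.

**Theorem 3** (proved in Appendix E). *Every $\mathcal C$-instance satisfies*
$$\Big\|Q^\pi-\sum_{k=0}^Kw^{\mathcal C}_{K,k}U_k\Big\|_\infty\le\frac{e\,(2K+5)}{(1-\kappa_{\mathcal C})^2}\,\frac{R_{\max}}{1-\gamma}\,\kappa_{\mathcal C}^{K+1}.$$
*Every function of $(\pi,\mu,U_0,\dots,U_K)$ has worst-case error at least $\frac{R_{\max}}{1+\gamma}\kappa_{\mathcal C}^{K+1}$ over $\mathcal C$-instances.*

In this generality the exponential rates match, but the prefactors do not.

## 4 Reweighted Taylor expansion as off-policy evaluation

The off-policy $Q(\lambda)$ operator at $\lambda=1$ is
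$$\mathcal RQ=Q+(I-\gamma P^\mu)^{-1}(R+\gamma P^\pi Q-Q).$$
It uses no importance ratios and cuts no traces. Tang et al. (2020, Theorem 4) showed that $\mathcal R^kQ^\mu=U_0+\dots+U_k$. With $w_{K,K+1}=0$, summation by parts gives
$$\sum_{k=0}^Kw_{K,k}U_k=\sum_{k=0}^K(w_{K,k}-w_{K,k+1})\,\mathcal R^kQ^\mu .$$
By Theorem 1(a), these combinations of iterates converge to $Q^\pi$ even when the iterates themselves diverge.

Theorem 1(b) also limits adaptive acceleration. Consider a method that starts from zero and calls $\mathcal R$ at most $K+1$ times, each time at a linear combination of earlier outputs. Since $\mathcal R(\sum_ka_kU_k)=U_0+\sum_ka_kU_{k+1}$, everything it observes is determined by $U_0,\dots,U_K$. Its worst-case error is therefore at least $c_0B_K$. This covers Krylov methods and Anderson acceleration applied to $\mathcal R$ from zero.

## 5 Discussion and conclusion

The closest work is that of Tang et al. (2020), whose Theorems 1 and 2 are strengthened here. Ok et al. (2026) analyze an $n$-step truncation of $Q(\lambda)$ and obtain the radius $\frac{1-\gamma}{\gamma\lambda}\frac{1-(\gamma\lambda)^n}{1-(\gamma\lambda)^{n-1}}$, which returns to that of Harutyunyan et al. (2016) as $n\to\infty$. Farias et al. (2022) use a related expansion for average rewards. Achiam et al. (2017) refine the first-order bound by averaging the divergence over states, a direction that our results do not cover. We know of no earlier minimax result for the terms $U_k$ or $L_k$.

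Several of our tools are classical.

- Conformal maps are a standard way to accelerate linear iterations (Eiermann et al., 1985). Costin and Dunne (2022) prove the optimality of conformal re-expansion for classes defined by a domain and a growth bound.
- The damping factors in Eq. 1 come from the optimal recovery of bounded analytic functions (Osipenko, 1976).
- The duality step in Lemma 2 is Smolyak's argument (see Micchelli and Rivlin, 1977).
- The conformal map of an ellipse goes back to Schwarz (see Szegő, 1950).
- Policy couplings were used by Schulman et al. (2015), and Appendix C.2 follows van der Corput's method for oscillatory integrals.

The contribution here is to identify the functions that MDPs produce and to solve the recovery problem for that class. A growth bound alone gives a factor of order $K$, as in Theorem 3, and gives no lower bound for MDPs.

The results have two limitations. First, they concern exact terms. The weights can amplify sampling noise, which we have not analyzed. Second, the lower bounds apply to methods that use the Taylor terms. Importance sampling and Retrace (Munos et al., 2016) use other statistics of the trajectories, also handle distant policies, and can be faster.

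In summary, the Taylor terms determine $Q^\pi$ at any distance from $\mu$, and $B_K$ is the order of the best accuracy available from the first $K+1$ of them.

## A Reduction to a class of analytic functions

In all proofs we scale the rewards so that $R_{\max}=1$. The letter $C$ denotes an absolute constant that may change from line to line. We put
$$m=K+1,\qquad\beta=\frac{s}{2+s}=\frac1{\cosh\sigma}.$$

### A.1 The functions produced by MDPs

Let $\mathcal B$ be the set of functions
$$f(z)=\frac{1-\beta}{1-\gamma}\sum_{j,k\ge0}c_{jk}\binom{j+k}{j}(\beta z)^j\big(\beta(1-z)\big)^k,\qquad c_{jk}\in[-1,1]. \tag{3}$$
The series converges absolutely and locally uniformly in $\Omega$. The *data* of $f$ is the vector $([z^0]f,\dots,[z^K]f;\,f(1))$.

**Lemma 1.** *(i) In every $\epsilon$-instance, each function $z\mapsto Q_z(x,a)$ belongs to $\mathcal B$.*

*(ii) The data of any $f\in\mathcal B$ is a limit of data of functions $Q_z(x,a)$ from $\epsilon$-instances with three actions and full-support policies.*

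*Proof.* Let $\tau=\epsilon/2$ and $\lambda=\gamma(1-\tau)$. Then $\gamma\tau/(1-\lambda)=\beta$ and $1/(1-\lambda)=(1-\beta)/(1-\gamma)$.

(i) At each state, $\sum_a\min\{\pi(a|x),\mu(a|x)\}\ge1-\tau$. Hence there are policies $\nu,\pi',\mu'$ with $\pi=(1-\tau)\nu+\tau\pi'$ and $\mu=(1-\tau)\nu+\tau\mu'$. The matrix $W=(1-\lambda)(I-\lambda P^\nu)^{-1}$ is stochastic, and
$$I-\gamma P^{\mu_z}=(I-\lambda P^\nu)\big(I-\beta zWP^{\pi'}-\beta(1-z)WP^{\mu'}\big).$$
For $z\in\Omega$, the Neumann series gives
$$Q_z=\frac{1-\beta}{1-\gamma}\sum_{n\ge0}\big(\beta zWP^{\pi'}+\beta(1-z)WP^{\mu'}\big)^nWR .$$
Expand the powers. The coefficient of $(\beta z)^j(\beta(1-z))^k$ is a sum of $\binom{j+k}j$ vectors, each a product of stochastic matrices applied to $R$. This is the form of Eq. 3.

(ii) Take as states the pairs $(j,k)$ with $j+k\le n$, and one absorbing state. Action 0 stays, action 1 increases $j$, and action 2 increases $k$. A move out of the triangle leads to the absorbing state. An action earns $c_{jk}$ if its next state is $(j,k)$, and zero otherwise. At all states let $\pi=(1-\tau,\tau,0)$ and $\mu=(1-\tau,0,\tau)$.

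Then $Q_z(x,a)$ depends only on the next state. Call it $V_{jk}$ when that state is $(j,k)$, and put $V_{jk}=0$ outside the triangle. The Bellman equation reads
$$V_{jk}=c_{jk}+\lambda V_{jk}+\gamma\tau\big(zV_{j+1,k}+(1-z)V_{j,k+1}\big).$$
Therefore $Q_z((0,0),0)=V_{00}$ is the series in Eq. 3 restricted to $j+k\le n$. Its data converges to that of $f$ as $n\to\infty$. For fixed $n$, mixing both policies with the same small multiple of the uniform policy preserves the constraint and changes the data by an arbitrarily small amount. ∎

### A.2 Indistinguishable instances

Consider either the class of three-action, full-support $\epsilon$-instances or the class of $\mathcal C$-instances. Let $S\subset\mathbb R^m\times\mathbb R$ consist of the data of all functions $Q_z(x,a)$ from the class, and put
$$D=\sup\{y:(0;y)\in S\}\in[0,1/(1-\gamma)].$$

**Lemma 2.** *(i) There is $v\in\mathbb R^m$ such that $|y-v\cdot u|\le D$ for all $(u;y)$ in the closure of $S$.*

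*(ii) For every $D'<D$, the class contains two instances with the same states, policies and vectors $U_0,\dots,U_K$, whose vectors $Q^\pi$ are at distance at least $2D'$.*

*Proof.* Each state that we add below has no incoming transitions and carries a fixed pair of action distributions allowed in the class.

(i) Negating rewards shows that $S$ is symmetric. It is also convex. Indeed, given state-action pairs in two instances, take the disjoint union and add a state whose reward and transition law are the desired mixture of those of the two pairs.

So the Minkowski functional $\|\cdot\|_S$ is a seminorm on the span of $S$. On the subspace where $u=0$, we have $|y|\le D\|(0;y)\|_S$. By Hahn–Banach, the functional $y$ on this subspace extends to a linear functional $F$ on the span with $|F|\le D\|\cdot\|_S$. Since $y-F$ vanishes when $u=0$, it equals $v\cdot u$ for some $v$. The inequality follows on $S$, and by continuity on its closure.

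(ii) Choose an instance and a pair $(x,a)$ with data $(0;y)$ and $y\ge D'$. Take the disjoint union of this instance, a copy with negated rewards, and a new state $x_*$. Let every action at $x_*$ have the reward and transition law of $(x,a)$, either in the first copy or in the second. These two choices give $Q_z(x_*,\cdot)=\pm Q_z(x,a)$ and leave all other entries of $Q_z$ unchanged. ∎

### A.3 The error of the reweighted sum

For $f$ holomorphic in $\Omega$, let $\mathcal Ef=f(1)-\sum_{k\le K}w_{K,k}[z^k]f$. Expand $f=\sum_{j\ge0}b_j\varphi^j$. Then $b_j=\sum_{k\le j}([z^k]f)\,[u^j](\varphi^{-1}(u))^k$ and $f(1)=\sum_jb_j\kappa^j$, so Eq. 1 gives
$$\mathcal Ef=\sum_{j<m}\kappa^{2m-j}b_j+\sum_{j\ge m}\kappa^jb_j=\kappa^m\sum_{j\ge0}\kappa^{|j-m|}b_j. \tag{4}$$
The same identity holds for $\Omega_{\mathcal C}$.

## B The conformal map of the ellipse

Put $t=\tanh\sigma$ and $\ell=\min\{1,\sigma\}$. Then
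$$t\asymp\ell,\qquad1-\beta\asymp\ell^2,\qquad\sinh\sigma\asymp\ell/\beta .$$
Parametrize $\partial\Omega$ counterclockwise by $\zeta(\theta)=\frac12(1-\cosh(\sigma+i\theta))$. For real $\theta$ and $\eta$,
$$|\zeta(\theta+i\eta)|=\frac{\cosh(\sigma-\eta)-\cos\theta}2,\qquad|1-\zeta(\theta+i\eta)|=\frac{\cosh(\sigma-\eta)+\cos\theta}2 .$$
Also $1-\zeta(\theta)=\zeta(\theta+\varpi)$.

With $T_k$ the Chebyshev polynomials, we have
$$\varphi(z)=4e^{-\sigma}z\exp\Big(\sum_{k\ge1}\frac{2e^{-k\sigma}}{k\cosh k\sigma}\,T_k(1-2z)\Big). \tag{5}$$
To verify this, note that the right side is holomorphic for $|z|+|1-z|<\cosh2\sigma$. Its only zero is a simple one at $0$, where its derivative is positive. Substitute $T_k(1-2\zeta)=\cosh k(\sigma+i\theta)$ and $4e^{-\sigma}\zeta=-e^{i\theta}(1-e^{-\sigma-i\theta})^2$, and expand the logarithm of the last factor. The boundary values are
$$\varphi(\zeta(\theta))=-e^{i\psi(\theta)},\qquad\psi(\theta)=\theta+\sum_{k\ge1}\frac{2\sin k\theta}{k\cosh k\sigma}.$$
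They have modulus one, so the argument principle proves Eq. 5.

The derivative $h=\psi'$ is even, $2\varpi$-periodic and holomorphic for $|\operatorname{Im}\theta|<\sigma$. It has three classical representations:
$$h(\theta)=\sum_{k\in\mathbb Z}\frac{e^{ik\theta}}{\cosh k\sigma}
=\frac\varpi\sigma\sum_{k\in\mathbb Z}\operatorname{sech}\frac{\varpi(\theta-2\varpi k)}{2\sigma}
=a_\sigma\prod_{k\ge1}\frac{\cosh((2k-1)\sigma)+\cos\theta}{\cosh((2k-1)\sigma)-\cos\theta}, \tag{6}$$
where $a_\sigma>0$. The second follows from the first by Poisson summation. The first and third are, up to normalization, the Fourier series and the product formula of Jacobi's function $\operatorname{dn}$ with nome $e^{-\sigma}$ (DLMF §§22.11, 22.2, 20.5).

The product shows that $h$ is positive on the real line and that
$$-\frac{h'(\theta)}{h(\theta)}\ge\frac{\sin\theta}{\cosh\sigma-\cos\theta}+\frac{\sin\theta}{\cosh\sigma+\cos\theta},\qquad0\le\theta\le\varpi. \tag{7}$$
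In particular, its minimum is $h_*\triangleq h(\varpi)$.

Harmonic measure on $\partial\Omega$ seen from $0$ is $h(\theta)\,d\theta/2\varpi$. By the symmetry $z\mapsto1-z$, harmonic measure seen from $1$ is $h(\theta+\varpi)\,d\theta/2\varpi$. Computing the latter with the Poisson kernel of the disc gives
$$h(\theta+\varpi)=\frac{1-\kappa^2}{|\varphi(\zeta(\theta))-\kappa|^2}\,h(\theta),\qquad\frac1{2\varpi}\int_{-\varpi}^{\varpi}\varphi(\zeta(\theta))^k\,h(\theta+\varpi)\,d\theta=\kappa^{|k|}\quad(k\in\mathbb Z). \tag{8}$$
At $\theta=\varpi$ we obtain $(1-\kappa)/(1+\kappa)=h_*/h(0)$. With Eq. 6, this is the product formula in Eq. 2.

**Lemma 3.** *If $\sigma\ge1$, then $h\asymp1$ on the real line. If $\sigma\le1$, then $h(\theta)\asymp\sigma^{-1}e^{-\varpi|\theta|/(2\sigma)}$ for $|\theta|\le\varpi$. In both cases:*

*(i) $|h'(\theta+i\eta)|\le C\beta h(\theta)/\ell$ for real $\theta,\eta$ with $|\eta|\le\ell/2$;*

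*(ii) $\beta\ell h_*\asymp\kappa(1-\kappa)$ and $1-\kappa\asymp e^{-\varpi^2/(2\sigma)}$;*

*(iii) $\int_{-\varpi}^\varpi\sqrt{h(\theta)}\,h(\theta+\varpi)\,d\theta\le C\sqrt{h_*}$.*

*Proof.* Let $\sigma\ge1$. The product formula gives
$$\log\frac{1+\kappa}{1-\kappa}=\log\frac{h(0)}{h_*}\asymp e^{-\sigma}\asymp\beta .$$
As $h$ has mean one, it follows that $h\asymp1$, $\kappa\asymp\beta$ and $1-\kappa\asymp1$. This proves (ii) and (iii). The Fourier series gives $|h'(\theta+i\eta)|\le C\sum_{k\ge1}ke^{-k(\sigma-1/2)}\le C\beta$, which is (i).

Let $\sigma\le1$, so that $\beta\asymp1$. For $|\theta|\le\varpi$ and $k\ne0$ we have $|\theta-2\varpi k|\ge|\theta|+2\varpi(|k|-1)$. The second formula in Eq. 6 then gives the stated size of $h$. For real $x,y$ with $|y|\le\varpi/4$, we have $|\operatorname{sech}'(x+iy)|\le2\operatorname{sech}x$, so termwise differentiation proves (i).

The product formula gives $\kappa\asymp1$. Moreover $1-\kappa\asymp h_*/h(0)\asymp\sigma h_*\asymp e^{-\varpi^2/(2\sigma)}$, which proves (ii). With $x=\varpi-|\theta|$, the integrand in (iii) is at most $C\sqrt{h_*}\,\sigma^{-1}e^{-\varpi x/(4\sigma)}$. Integrating proves (iii). ∎

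We can now finish the proof of Eq. 2. Since $\sqrt s=1/\sinh(\sigma/2)$, the difference $2/\sigma-\sqrt s$ is bounded on $\sigma>0$. Lemma 3(ii) therefore gives $1-\kappa\asymp e^{-\varpi^2\sqrt s/4}$. Clearly $\kappa<1$. If $s<1$, then $\Omega$ strictly contains the disc $|z|<1/s$, and the Schwarz lemma gives $\kappa<s$.

## C Proof of Theorem 1

Put $\Lambda=m\beta\ell h_*$. By Lemma 3(ii),
$$B_K\asymp\frac{\sqrt{1+\Lambda}\;\kappa^m}{1-\gamma}.$$

### C.1 The upper bound

By Lemma 1(i), it suffices to bound $\mathcal Ef$ for $f\in\mathcal B$. Group the terms of Eq. 3 by $n=j+k$. This writes $f=\frac{1-\beta}{1-\gamma}\sum_nf_n$, where $f_n$ is a polynomial with
$$|f_n(z)|\le\beta^n(|z|+|1-z|)^n\qquad\text{for all }z\in\mathbb C .$$
The functional $\mathcal E$ is continuous under locally uniform convergence in $\Omega$. Applying Eqs. 4 and 8 to each $f_n$ gives
$$|\mathcal Ef|\le\frac{1-\beta}{1-\gamma}\,\kappa^m\sum_{n\ge0}|I_n|,\qquad I_n=\frac1{2\varpi}\int_{-\varpi}^\varpi f_n(\zeta(\theta))\,e^{-im\psi(\theta)}\,h(\theta+\varpi)\,d\theta. \tag{9}$$
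The integrand is $2\varpi$-periodic and holomorphic for $|\operatorname{Im}\theta|<\sigma$. We choose a separate contour for each $n$.

**Size of the integrand.** Let $\theta,\eta$ be real with $|\eta|\le\ell/2$. Within distance $1/2$ of $\sigma$, the second derivative of $\log\cosh$ is at most $e\beta^2$. Hence
$$|f_n(\zeta(\theta+i\eta))|\le\big(\beta\cosh(\sigma-\eta)\big)^n\le\exp(-nt\eta+2n\beta\eta^2).$$
Lemma 3(i) gives
$$\operatorname{Im}\psi(\theta+i\eta)\le\eta h(\theta)+C\beta h(\theta)\eta^2/\ell,\qquad|h(\theta+\varpi+i\eta)|\le Ch(\theta+\varpi).$$
Let $X_n(\theta)=nt-mh(\theta)$, and note that $n\le C(|X_n|+mh)/\ell$. For an absolute constant $C_1\ge1$, the integrand at $\theta+i\eta$ thus has modulus at most
$$Ch(\theta+\varpi)\exp\Big(-\eta X_n+\frac{C_1\beta\eta^2}{\ell}\big(|X_n|+mh\big)\Big), \tag{10}$$
where $X_n$ and $h$ in the exponent are evaluated at $\theta$.

**Choice of contour.** Let $\operatorname{clip}$ denote projection onto $[-1,1]$, and set
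$$d(\theta)=\frac{\ell}{2C_1\sqrt{1+m\beta\ell h(\theta)}},\qquad\eta_n=d\cdot\operatorname{clip}(dX_n).$$
Then $|\eta_n|\le d\le\ell/2$, and
$$\eta_nX_n\ge d|X_n|-1,\qquad\frac{C_1\beta d^2}\ell\le\frac d2,\qquad\frac{C_1\beta d^2}\ell\,mh\le1 .$$
So at $\eta=\eta_n(\theta)$, the exponent in Eq. 10 is at most $2-d|X_n|/2$.

The function $\eta_n$ is periodic and Lipschitz with an absolute constant. Indeed, Lemma 3(i) gives $|d'|\le d|h'|/h\le C$. Where $|dX_n|\ge1$, we have $\eta_n=\pm d$. Elsewhere $\eta_n=d^2X_n$, and $|\eta_n'|\le2|d'|+d^2m|h'|\le C$.

By Cauchy's theorem and periodicity, we may integrate along $\theta+i\eta_n(\theta)$. This yields
$$|I_n|\le C\int_{-\varpi}^\varpi e^{-d(\theta)|X_n(\theta)|/2}\,h(\theta+\varpi)\,d\theta .$$

**Summation.** For fixed $\theta$, the numbers $X_n(\theta)$ form an arithmetic progression with step $t$, and $t\,d(\theta)\le1$. Therefore
$$\sum_{n\ge0}e^{-d(\theta)|X_n(\theta)|/2}\le\frac C{t\,d(\theta)}\le\frac C{\ell^2}\Big(1+\sqrt{m\beta\ell h(\theta)}\Big).$$
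Lemma 3(iii) and $1-\beta\asymp\ell^2$ now give $(1-\beta)\sum_n|I_n|\le C(1+\sqrt\Lambda)$. With Eq. 9, this proves part (a).

### C.2 The lower bound

We construct a function in $\mathcal B$ that vanishes to order $m$ at zero and has value at least $B_K/C$ at one. Lemmas 1(ii) and 2(i) then give $D\ge B_K/C$, and Lemma 2(ii) gives part (b).

**Cauchy's formula in the basis of Eq. 3.** Let $\alpha_0(\theta)$ and $\alpha_1(\theta)$ be continuous arguments of $\zeta(\theta)$ and $1-\zeta(\theta)$. Direct differentiation gives
$$\zeta'e^{-i\alpha_0}=\tfrac i2(\sinh\sigma-i\sin\theta),\qquad-\zeta'e^{-i\alpha_1}=\tfrac i2(\sinh\sigma+i\sin\theta).$$
Consequently,
$$\zeta'\,(e^{-i\alpha_0}-e^{-i\alpha_1})=i\sinh\sigma,\qquad\alpha_0'=\frac{\sinh\sigma}{\cosh\sigma-\cos\theta},\qquad\alpha_1'=\frac{\sinh\sigma}{\cosh\sigma+\cos\theta}. \tag{11}$$
The affine function $z\mapsto1-\beta ze^{-i\alpha_0}-\beta(1-z)e^{-i\alpha_1}$ vanishes at $\zeta$, so it equals $\beta(e^{-i\alpha_0}-e^{-i\alpha_1})(\zeta-z)$. For $f$ holomorphic near $\overline\Omega$ and $z\in\Omega$, Cauchy's formula becomes
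$$f(z)=\frac t{2\varpi}\int_{-\varpi}^\varpi\frac{f(\zeta(\theta))\,d\theta}{1-\beta ze^{-i\alpha_0}-\beta(1-z)e^{-i\alpha_1}}
=\frac t{2\varpi}\sum_{j,k\ge0}M_{jk}\binom{j+k}j(\beta z)^j\big(\beta(1-z)\big)^k,$$
where
$$M_{jk}=\int_{-\varpi}^\varpi f(\zeta(\theta))\,e^{-i(j\alpha_0+k\alpha_1)}\,d\theta .$$

We apply this to
$$f(z)=\varphi(z)^m\big(1-\varphi(1-z)^2\big).$$
This function vanishes to order $m$ at zero, and $f(1)=\kappa^m$. It is real on the real axis, so the integrals over $[0,\varpi]$ and $[-\varpi,0]$ are complex conjugates and $M_{jk}$ is real. We claim that
$$M\triangleq\sup_{j,k}|M_{jk}|\le\frac{C\ell}{\sqrt{1+\Lambda}}. \tag{12}$$
The function $\frac{2\varpi(1-\beta)}{(1-\gamma)tM}f$ belongs to $\mathcal B$. Since $(1-\beta)/t\asymp\ell$, Eq. 12 shows that its value at one is at least $B_K/C$, as required.

It remains to prove Eq. 12. We have $|M_{jk}|\le2\big|\int_0^\varpi ge^{i\Phi}\,d\theta\big|$, where
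$$g(\theta)=1-e^{2i\psi(\theta+\varpi)},\qquad\Phi=m\psi-j\alpha_0-k\alpha_1 .$$

**The amplitude.** On $[0,\varpi]$, the function $g$ has modulus at most $2$ and total variation $2\varpi$. Put $\Gamma(\theta)=\sin\theta/(\cosh\sigma+\cos\theta)$. We show that
$$|g|\le C\sinh(\sigma)\,\Gamma\quad\text{on }[0,\varpi],\qquad\int_0^\varpi|g|\,d\theta\le C\ell. \tag{13}$$
Write $x=\varpi-\theta$. Since $\psi$ is odd and maps $[0,\varpi]$ increasingly onto itself,
$$|g(\theta)|=2\sin\psi(x)\le2\min\Big\{\int_0^xh,\ \int_x^\varpi h\Big\}.$$
If $\sigma\ge1$, then $h\asymp1$ and $\sinh(\sigma)\Gamma\asymp\sin x$, and both claims follow.

If $\sigma\le1$, then $\sinh(\sigma)\Gamma\asymp\sigma x(\varpi-x)/(\sigma^2+x^2)$. Lemma 3 gives the three bounds
$$|g|\le\frac{Cx}\sigma,\qquad|g|\le Ce^{-\varpi x/(2\sigma)},\qquad|g|\le C\,\frac{\varpi-x}\sigma\,e^{-\varpi x/(2\sigma)}.$$
Using them for $x$ in $[0,\sigma]$, $[\sigma,\varpi/2]$ and $[\varpi/2,\varpi]$ respectively proves the first claim. Integrating the middle bound over $[0,\varpi]$ proves the second.

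The second claim in Eq. 13 already gives Eq. 12 when $\Lambda\le1$. Assume from now on that $\Lambda>1$.

**The phase.** Write $\Phi'=h\,(m-H)$, where $H=(j\alpha_0'+k\alpha_1')/h\ge0$. By Eqs. 7 and 11, both $\alpha_0'/h$ and $\alpha_1'/h$ have logarithmic derivative at least $\Gamma$ on $[0,\varpi]$. Thus, for all $j,k\ge0$,
$$H'\ge\Gamma H\ge0 .$$
Let $\rho=\beta/(2\sqrt\Lambda)\le1/2$. The set $Z=\{\theta\in[0,\varpi]:|H-m|\le\rho m\}$ is an interval, possibly empty. By Eq. 13,
$$\int_Z|g|\,d\theta\le C\sinh\sigma\int_Z\frac{H'}H\,d\theta\le\frac{C\ell}\beta\log\frac{1+\rho}{1-\rho}\le\frac{C\ell}{\sqrt\Lambda}.$$

The complement of $Z$ consists of at most two intervals. On each, the functions $1/h$ and $1/(m-H)$ are monotone, with moduli at most $1/h_*$ and $1/(\rho m)$. So the supremum of $|g/\Phi'|$ and the total variation of $g/\Phi'$ are both at most $C/(\rho mh_*)$. One integration by parts bounds the integral of $ge^{i\Phi}$ over each interval by
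$$\frac C{\rho mh_*}=\frac{2C\ell}{\sqrt\Lambda}.$$
This proves Eq. 12 and completes the proof of Theorem 1. We fix $c_0$ small enough that $D>c_0B_K$. ∎

## D Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Add a state $x_*$ at which the two policies agree, the reward is zero, and every action leads to a state drawn from $d_0$. Then $Q_z(x_*,a)=\gamma J_z$, and Theorem 1(a) gives
$$\Big|J(\pi)-w_{K,0}J(\mu)-\sum_{k=1}^Kw_{K,k}L_k\Big|\le\frac{C_0B_K}\gamma .$$
Since $w_{K,0}=1-\kappa^{2m}$, replacing $w_{K,0}$ by one costs at most $\kappa^m/(1-\gamma)\le B_K$. This gives the first entry in $G_K$.

For the second entry we use Theorem 3. We may assume that there are at least three actions, by adding unused ones. Let $\mathcal C$ consist of all pairs at $\ell_1$ distance at most $\epsilon$. The decomposition in the proof of Lemma 1(i) gives $N(z)\le1-\tau+\tau(|z|+|1-z|)$, and the pair in the proof of Lemma 1(ii) attains equality. Hence $\Omega_{\mathcal C}=\Omega$. Repeat the argument above with Theorem 3, and use $e(2K+5)+1\le3(2K+5)$.

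For the converse, recall that $D>c_0B_K$. After negating rewards, some instance has a pair $(x,a)$ with $U_0(x,a)=\dots=U_K(x,a)=0$ and $Q^\pi(x,a)\le-c_0B_K$. Take $d_0=p(\cdot|x,a)$, so that $Q_z(x,a)=R(x,a)+\gamma J_z$. Then $L_1=\dots=L_K=0$ and $J(\pi)-J(\mu)=Q^\pi(x,a)/\gamma$. ∎

*Proof of Corollary 1.* By the product formula in Eq. 2, $\kappa$ increases with $s$, and $\kappa\ge1/2$ for $s\ge1$. With $y=(K+1)(1-\kappa)$, we get
$$e^{-2y}\le(1-\gamma)B_K\le\sqrt{1+y}\,e^{-y}\le e^{-y/2}.$$
By Theorem 1, accuracy $\delta$ requires $y\ge\frac12\log(c_0/\delta)$ and is achieved when $y\ge2\log(C_0/\delta)$. For $\delta$ below an absolute constant, the least value of $K+1$ is therefore $\asymp\log(1/\delta)/(1-\kappa)$. Eq. 2 completes the proof. ∎

## E Proof of Theorem 3

In this appendix, $\Omega,\varphi,\kappa$ refer to $\mathcal C$. For each $\xi\in\mathbb C$, choose a pair $(q,q')$ attaining $N(\xi)$ and numbers $u_a$ of modulus one such that the affine function
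$$A_\xi(z)=\sum_au_a\big(q_a+z(q'_a-q_a)\big)$$
satisfies $A_\xi(\xi)=N(\xi)$. Note that $|A_\xi|\le N$ everywhere and that $N(0)=N(1)=1$.

**Upper bound.** The sup-norm operator norm of $P^{\mu_z}$ is at most $N(z)$. Hence $Q_z$ is holomorphic in $\Omega$, with $\|Q_z\|_\infty\le1/(1-\gamma N(z))$.

Fix $\xi\in\Omega$. The function $1-\gamma\operatorname{Re}A_\xi$ is positive and harmonic in $\Omega$, and it is at least $1-\gamma$ at zero. Harnack's inequality, transferred to the disc by $\varphi$, gives
$$\|Q_\xi\|_\infty\le\frac1{1-\gamma\operatorname{Re}A_\xi(\xi)}\le\frac1{1-\gamma}\cdot\frac{1+|\varphi(\xi)|}{1-|\varphi(\xi)|}.$$
Write $Q_z=\sum_jb_j\varphi(z)^j$. For $j\ge1$, Cauchy's estimate on the circle of radius $j/(j+1)$ gives $\|b_j\|_\infty\le e(2j+1)/(1-\gamma)$. The same bound holds for $b_0=Q^\mu$. Now apply Eq. 4 together with
$$\sum_{j\ge0}(2j+1)\kappa^{|j-m|}\le(2m+1)\frac{1+\kappa}{1-\kappa}+\frac{2\kappa}{(1-\kappa)^2}\le\frac{2K+5}{(1-\kappa)^2}.$$

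**Lower bound.** Take $S$, $D$ and $v=(v_0,\dots,v_K)$ from Lemma 2 for the class of $\mathcal C$-instances, and put
$$E(\xi)=1-(\xi-1)\sum_{k=0}^Kv_k\,\xi^{-k-1}.$$
The product $\varphi^mE$ is holomorphic in $\Omega$, continuous on $\overline\Omega$, and equal to $\kappa^m$ at one. By the maximum principle, some $\xi\in\partial\Omega$ has $|E(\xi)|\ge\kappa^m$.

For this $\xi$ we have $\gamma A_\xi(\xi)=1$ and $|A_\xi(1)|\le1$. Therefore
$$f(z)\triangleq\frac1{1-\gamma A_\xi(z)}=f(1)\,\frac{\xi-1}{\xi-z},\qquad|f(1)|\ge\frac1{1+\gamma}.$$
It follows that
$$\Big|f(1)-\sum_{k=0}^Kv_k[z^k]f\Big|=|f(1)E(\xi)|\ge\frac{\kappa^m}{1+\gamma}. \tag{14}$$

We now realize $f$ by MDPs. Suppose first that all $u_a$ are $n$-th roots of unity. Take the $n$-th roots of unity as states. Let action $a$ move $x$ to $xu_a$ and earn $\operatorname{Re}(xu_a)$, and use $(\mu,\pi)=(q,q')$ at every state. Since $f=1+\gamma A_\xi f$, the Bellman equation gives
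$$Q_z(x,a)=\operatorname{Re}\big(xu_af(z)\big),\qquad z\in[0,1].$$

In general, approximate the $u_a$ by $n$-th roots of unity and let $n\to\infty$. The data of $f$ depends continuously on the $u_a$, because the denominator has modulus at least $1-\gamma$ at both $0$ and $1$. So for every $\omega$ of modulus one, the real part of the data of $\omega f$ lies in the closure of $S$. Choose $\omega$ to rotate the expression inside the modulus in Eq. 14 onto the positive axis. Lemma 2(i) gives $D\ge\kappa^m/(1+\gamma)$, and Lemma 2(ii) shows that every rule has worst-case error at least $D$. ∎
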